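# Learning Deep Analog Circuits with Rounded and Noisy Value Injection Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the output of an analog circuit must be measured for the circuit to be learned from value injection queries. The targets are transitively reduced circuits with $n$ wires, depth $d$ and constant fan-in $k$, whose gates are nonexpansive and monotone in each input separately. We give the Gauge Algorithm, which learns such a circuit to within $\epsilon$ in time polynomial in $n$ and $1/\epsilon$ at every depth. The previous result for analog circuits required depth $O(\log n)$. The algorithm works when the output is rounded to $O(\log(n/\epsilon))$ bits, and it tolerates further noise of size $k^{-d}/\mathrm{poly}(n/\epsilon)$. This exponent is optimal: for every $\gamma>0$, noise of size $k^{-(1-\gamma)d}$ makes learning NP-hard under randomized reductions. The obstacle is computational, since polynomially many queries suffice even with noise of order $\epsilon/n$.

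## 1 Introduction

We study the precision needed to learn analog circuits in the value injection model of Angluin, Aspnes, Chen and Wu [4]. The learner may override the values of any wires, and it sees only the resulting output. When wires carry real numbers, such as expression levels in a gene network, that output must be measured. A measurement may be rounded, and it may be noisy. We show that the two imperfections have very different costs.

Angluin, Aspnes, Chen and Reyzin [3] introduced analog circuits into this model. Their Distinguishing Paths Algorithm learns transitively reduced discrete circuits of constant fan-in and any depth. By discretizing Lipschitz gates, they obtain a result for analog circuits of depth $O(\log n)$. The depth bound is there because a gate may amplify errors.

If no gate amplifies errors, one might expect the bound to disappear. Rounding each wire to $O(d/\epsilon)$ values then gives a good discrete approximation at any depth. However, the oracle answers for the analog circuit, and its answers match those of the discretization only approximately. Our hardness result shows that, beyond logarithmic depth, an efficient learner cannot treat this mismatch as arbitrary noise.

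The difficulty is attenuation: a signal sent along one path through $d$ averaging gates shrinks by a factor of $k^d$. Angluin, Aspnes, Chen, Eisenstat and Reyzin [2] studied attenuation in probabilistic circuits. They learn Boolean probabilistic circuits of logarithmic depth and give computational evidence that the dependence on depth is unavoidable. In a different model, Song, Zadik and Bruna [8] show that a periodic neuron is learnable from random examples under exponentially small noise, and is cryptographically hard to learn under inverse-polynomial noise.

In this paper we locate the noise threshold for transitively reduced circuits with nonexpansive, separately monotone gates. Efficient learning requires $\log_2 k$ additional noise-free bits for each level of depth, and this many suffice (Theorems 4 and 7). Rounding has no such cost. Roughly, the learner can use side wires to place a faint signal across a boundary between two rounded values. Our algorithm does this without knowing the graph, the gates or the rounding rule.

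The analog result of [3] also allows nonmonotone gates and bounded shortcut width. We do not extend those cases to greater depth.

## 2 Preliminaries

### 2.1 Analog circuits

An **analog circuit** has a set $W$ of $n$ wires, including an **output wire** $o$. Each wire $v$ has a set $\mathrm{In}(v)$ of at most $k$ **inputs** and a **gate function** $g_v:[0,1]^{\mathrm{In}(v)}\to[0,1]$. For $z\in[0,1]^W$, we write $g_v(z)$ for the value of $g_v$ on the relevant coordinates of $z$.

The **graph** of the circuit has an edge $(u,v)$ for each $u\in\mathrm{In}(v)$, and is acyclic. Wires with no path to $o$ are irrelevant, and we take them to have no inputs. The **depth** is the length of a longest directed path. The circuit is **transitively reduced** [1] if no edge $(u,v)$ is accompanied by a longer path from $u$ to $v$. This holds if the circuit is **levelled**, meaning that every edge goes from one level to the next.

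A gate is **$L$-Lipschitz** if $|g(x)-g(x')|\le L\max_i|x_i-x'_i|$, and **nonexpansive** if this holds with $L=1$. It is **separately monotone** if fixing all inputs but one always leaves a nondecreasing or a nonincreasing function. The direction may depend on the fixed values. Minima, maxima, weighted averages and $1-x$ have both properties, and all multilinear gates are separately monotone.

Let $\mathcal A(n,k,d,L)$ be the class of transitively reduced circuits of depth at most $d$ with separately monotone, $L$-Lipschitz gates. We assume $2\le k\le n$, $1\le d\le n$ and $L\ge1$, and we put
$$\Lambda=(d+1)L^d.$$
The median of three numbers is denoted by $\mathrm{med}$.

### 2.2 Experiments

An **experiment** $e$ **fixes** some wires to values in $[0,1]$ and leaves the others **free**. Free wires are evaluated by their gate functions, and $C(e)$ is the resulting value of $o$. The experiment $e|_{v=y}$ fixes $v$ to $y$ and otherwise equals $e$.

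**Lemma 1.** *Let $C$ have depth at most $d$ and $L$-Lipschitz gates. Let $C'$ have the same graph, with arbitrary gate functions that are pointwise within $\xi$ of those of $C$. If $e$ and $e'$ fix the same wires, to values within $\xi$ of each other, then $|C(e)-C'(e')|\le\Lambda\xi$.*

*Proof.* Suppose a longest path ending at $v$ has length $j$. By induction on $j$, the two values of $v$ differ by at most $\xi(1+L+\dots+L^j)$. □

### 2.3 The learning problem

A **meter** of resolution $\rho$ is a nondecreasing function $Q:[0,1]\to[0,1]$ with $|Q(y)-y|\le\rho$ for all $y$. Rounding is an example. A **$(\rho,\eta)$-oracle** for a target $C^*$ has a fixed, unknown meter of resolution $\rho$. It answers a query $e$ with a **reading**, which is any number within $\eta$ of $Q(C^*(e))$. Readings have $O(\log(1/\eta))$ bits. Truncating the answers of a noiseless oracle gives such an oracle for any $\eta>0$.

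The learner is given $W$, $o$, $k$, $d$, $L$ and $\epsilon\in(0,1)$. It **learns $C^*$ to within $\epsilon$** if it outputs a circuit $H$ with $|H(e)-C^*(e)|\le\epsilon$ for every experiment $e$. The gates of $H$ need not belong to the target class. A randomized learner must succeed with probability at least $2/3$.

## 3 Learning Deep Analog Circuits

Section 3.1 constructs circuits in which some experiment transmits a signal without loss, but it is hard to do much better than a single path. Sections 3.2 and 3.3 show that single paths are enough for learning once the noise is slightly below $k^{-d}$.

### 3.1 Hardness for exponentially small noise

We follow the plan of the hardness proof in [2], which hides one constant behind repeated copies of a gap instance. Here the gates must be deterministic, nondecreasing and nonexpansive, and almost every level must attenuate by the full factor $k$. For the last requirement we borrow the randomized products used in hardness proofs for clique [6, 10].

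We use the following consequence of the PCP and parallel repetition theorems [5, 7]. An instance is a bipartite graph $(X,Y,E)$ with a set of **allowed** pairs of labels from $\{0,\dots,q-1\}$ on each edge. For every $\sigma>0$ there is a $q\ge2$ for which it is NP-hard to distinguish two cases. In a **yes instance**, some labelling of the vertices satisfies every edge. In a **no instance**, every labelling satisfies at most a $\sigma$ fraction of the edges.

**Switches.** Let $F_0\le\dots\le F_{p-1}$ be nondecreasing, nonexpansive functions from $[0,1]$ to $[0,1/p]$, and put $F_p=F_{p-1}$. Their **switch** is the gate
$$S(z,c)=\mathrm{med}\big(F_i(z),\ c-i/p,\ F_{i+1}(z)\big)\qquad\text{for } i/p\le c\le(i+1)/p,\quad 0\le i<p.$$
The formulas agree on the boundaries between strips, where $S(z,i/p)=F_i(z)$. The gate is nondecreasing and nonexpansive on each strip, and hence on the whole square. The argument $c$ will always be a **control wire**, which has no inputs and the constant gate $0$.

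**Filters.** Put $\theta=q^{-3}$. For an edge $xy$, let $B_i$ be the union of the intervals $[j\theta,(j+1)\theta]$ over all $j$ such that $(i,j)$ is allowed on $xy$. The **filter** for $xy$ consists of three switches in series.

1. The first has control $c_y$ and functions $F_j(z)=\min(z,\theta)+j\theta$, for $0\le j<q$.
2. The second has control $c_x$ and functions $F_i(z)=iq\theta+\mathrm{length}([0,z]\cap B_i)$, for $0\le i<q$.
3. The third has a private control and functions $F_l(z)=\mathrm{med}(0,\ z-(q^2-1-l)\theta,\ \theta)$, for $0\le l<q^2$.

A value $c$ of $c_x$ or $c_y$ **names** the labels $i=\min(\lfloor cq\rfloor,q-1)$ and $\min(i+1,q-1)$. The filter is **open** if some label named by $c_x$ and some label named by $c_y$ form an allowed pair.

**Lemma 2.** *If $(i,j)$ is allowed, $c_x=i/q$ and $c_y=j/q$, then some value of the private control makes the filter the identity on $[0,\theta]$. If the filter is not open, its output is independent of its input, whichever of its wires are fixed.*

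*Proof.* In the first case, the first switch maps $z$ to $z+j\theta$. The second maps this to $z+l\theta$ for an integer $0\le l<q^2$ that does not depend on $z$. The third can subtract $l\theta$.

In the second case, the claim is immediate if any of the three switches is fixed. Otherwise the first switch takes values in the intervals $[j\theta,(j+1)\theta]$ of the labels named by $c_y$. Both functions in use at the second switch are constant on the union of these intervals. □

**The Reduction.** Fix an integer $A\ge2$ and take $\sigma=k^{-A}/4$. Given an instance with $N$ vertices, put $\ell=\lceil2\log_kN\rceil$.

A **block** has one entry wire, which feeds $k^{A\ell}$ **chains**. Each chain consists of $\ell$ filters in series, and the edges of all these filters are drawn independently and uniformly from $E$. At each of the $\ell$ positions, every vertex has one control wire, shared by all the chains. A complete $k$-ary tree of averaging gates combines the ends of the chains into the exit wire. The block has depth $(A+3)\ell$. It is levelled, with each control placed one level before the switches that read it.

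**Lemma 3.** *For a yes instance, some setting of the controls makes the block the identity on $[0,\theta]$. For a no instance, the following holds with probability $1-o(1)$: in every experiment, the exit value is a $k^{-(A-1)\ell}$-Lipschitz function of the entry value.*

*Proof.* For a yes instance, apply Lemma 2 with a satisfying labelling at every position.

For a no instance, fix the labels named by all the shared controls. There are $q^{N\ell}$ possibilities. At any one position, at most a $4\sigma=k^{-A}$ fraction of the edges would give open filters, because choosing a named label at random for each vertex satisfies each such edge with probability at least $1/4$. Thus a chain has all its filters open with probability at most $k^{-A\ell}$.

The probability that this happens for at least $t=k^\ell$ chains is at most
$$\binom{k^{A\ell}}{t}k^{-A\ell t}\le\frac1{t!}.$$
Since $t\ge N^2$, we have $q^{N\ell}/t!=o(1)$. So with probability $1-o(1)$, every experiment leaves fewer than $k^\ell$ chains that depend on the entry value. Each of them is nonexpansive and has weight $k^{-A\ell}$ or $0$ in the exit value. □

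**Theorem 4.** *For every $k\ge2$ and $\gamma\in(0,1)$ there is a constant $\epsilon>0$ with the following property. Let $d(n)$ be computable in polynomial time, with $\gamma\log n\le d(n)\le n^{1-\gamma}$ for large $n$. Suppose a randomized polynomial-time algorithm learns $\mathcal A(n,k,d(n),1)$ to within $\epsilon$ from every $(0,\eta)$-oracle, where*
$$\eta=k^{-(1-\gamma)d(n)}.$$
*Then $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even for levelled circuits with nondecreasing gates.*

*Proof.* Choose $A$ so that $\frac{A-1}{A+3}\cdot\frac A{A+1}\ge1-\gamma$, and let $\epsilon=\theta/3$. Given an instance, let $n$ be a sufficiently large fixed power of $N$, and put
$$d=d(n),\qquad T=\Big\lfloor \frac d{(A+3)\ell}\Big\rfloor.$$
Connect $T$ copies of one random block in series, each with its own controls. For large $N$ we have $T\ge A$, and the circuit has $O(dN^{2A})\le n$ wires. Pad it with isolated wires. Let $C_0$ and $C_1$ be the circuits in which the first entry wire has the constant gate $0$ and $\theta$, respectively. Both can be evaluated exactly in polynomial time on rational experiments.

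Run the learner, answering each query $e$ with $C_0(e)$ rounded to within $\eta/2$. Accept if some query satisfies $|C_0(e)-C_1(e)|>\eta/2$.

For a no instance, note that $(A+3)\ell T\ge dA/(A+1)$. By Lemma 3, with probability $1-o(1)$ every experiment satisfies
$$|C_0(e)-C_1(e)|\le\theta k^{-(A-1)\ell T}\le\eta/2.$$
So we accept with probability $o(1)$.

For a yes instance, $C_0$ and $C_1$ differ by $\theta$ on some experiment, so no hypothesis is correct for both. There is a legal oracle for $C_1$ that gives our answers until the first query that causes acceptance. A run with no such query is therefore a failure for at least one of the two targets. Such runs have probability at most $2/3$, so we accept with probability at least $1/3$. □

**Remark.** If $d(n)/\log n\to\infty$, the noise need not be adversarial. Add independent uniform noise from $[-\eta k^{\gamma d},\eta k^{\gamma d}]$ to each answer. Until the reduction accepts, the answers for $C_0$ and $C_1$ have total variation distance at most $k^{-\gamma d}$ per query, which sums to $o(1)$. Since $\gamma$ is arbitrary, the same exponent results.

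### 3.2 Tests and comparators

Let $C^*\in\mathcal A(n,k,d,L)$, with a $(\rho,\eta)$-oracle. Fix an integer $m$, and put
$$\delta=1/m,\qquad\Gamma=\{0,\delta,2\delta,\dots,1\},\qquad\kappa=3\eta.$$
A **cell** is a closed interval between consecutive points of the **grid** $\Gamma$. The learner will inject only grid values.

We use a version of the test paths of [3, 4]. A **test** for a wire $v$ consists of a directed path $P=(v_0,\dots,v_j)$ from $v_0=v$ to $v_j=o$ and a **background** $z\in\Gamma^W$. The experiment $e_{P,z}$ leaves $P$ free and fixes every other wire $u$ to $z_u$. The **response** of the test is
$$f(y)=Q\big(C^*(e_{P,z}|_{v=y})\big).$$

**Lemma 5.** *No input of $v$ lies on $P$ or is an input of any of $v_1,\dots,v_j$. The response $f$ is monotone and does not depend on the entries of $z$ in $\mathrm{In}(v)$. Moreover, $Q(C^*(e_{P,z}))=f(g_v(z))$.*

*Proof.* The first statement follows from acyclicity and transitive reduction. For the same reasons, the only input of $v_i$ on $P$ is $v_{i-1}$. Hence $f$ is a composition of $Q$ with monotone functions of one variable, and these involve $z$ only at inputs of $v_1,\dots,v_j$. Finally, when $v$ is free it takes the value $g_v(z)$. □

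The learner will keep a set $G$ of edges known to belong to the target. Let $R$ be the set of wires with a path to $o$ in $G$, including $o$. Every edge of $G$ will end in $R$. Let $U_v$ be the set of inputs of $v$ in $G$. Let $g_v^G$ be $g_v$ with its other inputs set to $0$, and let $C_G$ be the circuit with these gates. It also belongs to $\mathcal A(n,k,d,L)$.

A **$G$-test** is a test whose path lies in $G$ and whose background is zero outside $U_{v_1}\cup\dots\cup U_{v_j}$. By Lemma 5, its background is zero on $\mathrm{In}(v)$. Take a $G$-test for $v$ with response $f$, and write some $\alpha\in\Gamma^{U_v}$ into its background. Lemma 5 gives two ways to use the result.

- A query with $v$ free returns a reading of $f(g_v^G(\alpha))$.
- Prefixing a wire $u\in U_v$ to the path gives a $G$-test for $u$, called an **extension**. Its response is $x\mapsto f(g_v^G(\alpha|_{u=x}))$.

We will join parts of many responses into one function. The function stays usable because comparing it with a given threshold requires only one test.

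Let $F:[0,1]\to\mathbb R$ and let $t$ be a multiple of $\kappa$. A **comparator** for $F$ at $t$ consists of a $G$-test with response $f$, a sign $s\in\{-1,0,1\}$ and a number $\lambda$, such that for all $y$,
$$F(y)\ge t+\kappa\ \Rightarrow\ sf(y)-\lambda\ge\kappa,\qquad F(y)\le t-\kappa\ \Rightarrow\ sf(y)-\lambda\le-\kappa.\tag{1}$$
We call $F$ **readable at $v$** if, for any such $t$, the learner can compute in polynomial time a comparator whose test is for $v$.

The meter $Q$ is readable at $o$, using the path of length zero with $s=1$ and $\lambda=t$. If $F$ is readable at $v$, then so is $-F$. By extension, $x\mapsto F(g_v^G(\alpha|_{u=x}))$ is then readable at $u$.

**Lemma 6.** *Let $F$ be readable at $v$, with values in a known interval $[0,\Phi]$. Let $y$ be a grid point, or the unknown value $g_v^G(\alpha)$ for a given $\alpha\in\Gamma^{U_v}$. With $O(\log(2+\Phi/\kappa))$ queries, the learner can find a multiple of $\kappa$ in $[0,\Phi]$ that is within $2\kappa$ of $F(y)$.*

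*Proof.* For a threshold $t$, one query gives a reading $r$ of $f(y)$. Call $t$ *passed* if $sr-\lambda\ge0$. Since $\eta<\kappa$, (1) shows that $F(y)>t-\kappa$ if $t$ is passed, and that $F(y)<t+\kappa$ otherwise.

Regard $0$ as passed, and the first multiple of $\kappa$ above $\Phi$ as not passed. Binary search finds a passed $t$ for which $t+\kappa$ is not passed. Then $t-\kappa<F(y)<t+2\kappa$. □

We call the result an **estimate** of $F(y)$.

### 3.3 The Gauge Algorithm

**Theorem 7.** *Put*
$$\Delta=\frac{\epsilon}{9kn},\qquad m=\Big\lceil\frac{3(L+1)\Lambda}{\Delta}\Big\rceil,\qquad\rho=\frac\Delta{12},\qquad\eta=\frac{\Delta}{500\,m\,k^d}.$$
*Given a $(\rho,\eta)$-oracle, the Gauge Algorithm deterministically learns any circuit in $\mathcal A(n,k,d,L)$ to within $\epsilon$ in time $(nm)^{O(k)}$.*

With $\delta$ and $\kappa$ as in Section 3.2, these choices give
$$(L+1)\Lambda\delta+4\rho+52m\kappa k^d\le\Delta.\tag{2}$$

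The algorithm has three procedures. Build-Gauges constructs a readable coordinate for each wire in $R$. Build-Circuit uses these coordinates to approximate $C_G$. Find-Edge either enlarges $G$ or establishes that $C_G$ is close to $C^*$.

**Build-Gauges.** We construct a **gauge** $\psi_u$ for each $u\in R$, treating $u$ after all the wires that it feeds in $G$. The only **candidate** for $o$ is $Q$. The candidates for any other $u$ are the functions
$$x\mapsto\psi_v\big(g_v^G(\alpha|_{u=x})\big),\qquad(u,v)\in G,\quad\alpha\in\Gamma^{U_v}.$$

Estimate every candidate at every grid point. For each cell $c=[a,b]$, select the candidate $F_c$ whose estimates $r^-$ at $a$ and $r^+$ at $b$ are farthest apart. If necessary, negate $F_c$ and its estimates so that $r^+\ge r^-$. Define
$$p_c=r^-+3\kappa,\qquad\omega_c=\max(0,\ r^+-r^--6\kappa),\qquad\chi_c(y)=\mathrm{med}\big(0,\ F_c(y)-p_c,\ \omega_c\big),$$
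and let $\psi_u=\sum_c\chi_c$. For each cell, the learner stores $p_c$, $\omega_c$ and the choice of $F_c$.

**Lemma 8.** *The gauge $\psi_u$ is nondecreasing and readable at $u$, and $\psi_u(0)=0$. For each cell $c=[a,b]$ we have $\psi_u(b)-\psi_u(a)=\omega_c$, and every candidate $F$ for $u$ satisfies*
$$|F(b)-F(a)|\le\omega_c+10\kappa.\tag{3}$$

*Proof.* By induction, the candidates are monotone and readable, and their values lie in known intervals. So Lemma 6 applies. Each estimate has error at most $2\kappa$, which gives (3).

If $\omega_c>0$, then
$$F_c(a)\le p_c-\kappa,\qquad F_c(b)\ge p_c+\omega_c+\kappa,\tag{4}$$
and in particular $F_c$ is nondecreasing. Thus every $\chi_c$ is nondecreasing, equals $0$ on $[0,a]$ and equals $\omega_c$ on $[b,1]$. This proves everything except readability.

Let $t$ be a threshold. If $t\le0$ or $t\ge\psi_u(1)$, take any $G$-test for $u$ with $s=0$, and with $\lambda=-\kappa$ or $\lambda=\kappa$, respectively. Otherwise choose a cell $c=[a,b]$ with $\omega_c>0$ and $\psi_u(a)\le t\le\psi_u(b)$. Put
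$$t'=p_c+t-\psi_u(a),$$
which is a multiple of $\kappa$ in $[p_c,p_c+\omega_c]$. We claim that a comparator for $F_c$ at $t'$ is also a comparator for $\psi_u$ at $t$.

Suppose $\psi_u(y)\ge t+\kappa$. If $y\ge b$, then $F_c(y)\ge t'+\kappa$ by (4). If $y<b$, then $\psi_u(y)\le\psi_u(a)+\chi_c(y)$, so $\chi_c(y)\ge t-\psi_u(a)+\kappa>0$. Hence $F_c(y)\ge p_c+\chi_c(y)\ge t'+\kappa$.

Suppose $\psi_u(y)\le t-\kappa$. If $y\le a$, then $F_c(y)\le t'-\kappa$ by (4). If $y>a$, then $\psi_u(y)\ge\psi_u(a)+\chi_c(y)$, so $\chi_c(y)\le t-\psi_u(a)-\kappa<\omega_c$. Hence $F_c(y)\le p_c+\chi_c(y)\le t'-\kappa$.

This proves the claim. Computing a comparator involves at most one recursive call, to a wire that $u$ feeds, so the recursion follows a single path to $o$. □

The margin $\kappa$ in (1) is the same at every depth. This is what lets the algorithm match the exponent in Theorem 4.

**Build-Circuit.** For $v\in R$, let $\phi_v$ be the continuous function that has $\phi_v(0)=0$, is linear on each cell $c$, and increases across $c$ by $\omega_c+10\kappa$. It is strictly increasing on $[0,1]$, and the learner knows it exactly. We extend it by constants outside $[0,1]$. On the grid we have $0\le\phi_v-\psi_v\le10m\kappa$. By monotonicity, every $y\in[0,1]$ therefore satisfies
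$$\phi_v(y-\delta)-10m\kappa\le\psi_v(y)\le\phi_v(y+\delta).\tag{5}$$

For $\alpha\in\Gamma^{U_v}$, let $\tau_v(\alpha)=\psi_v(g_v^G(\alpha))$, and obtain an estimate $\hat\tau_v(\alpha)$. Extend both tables to $[0,1]^{U_v}$ by multilinear interpolation in each box of the grid. Then $|\hat\tau_v-\tau_v|\le2\kappa$ and $0\le\hat\tau_v\le\phi_v(1)$ everywhere.

The hypothesis $H$ has graph $G$ and gates $h_v=\phi_v^{-1}\circ\hat\tau_v$, with the inverse taken in $[0,1]$. Wires outside $R$ receive the constant gate $0$.

The next proof is a backward error analysis in the sense of Wilkinson [9]. Errors of order $\delta$ are absorbed into a perturbation of $C_G$, so that only errors of order $m\kappa$ are multiplied by $k^d$.

**Lemma 9.** *Suppose $e$ and $e'$ fix the same wires, and $|\phi_v(e(v))-\phi_v(e'(v))|\le16m\kappa$ for every fixed $v\in R$. Then $|H(e)-C_G(e')|\le\Delta$.*

*Proof.* Let $v\in R$. If two grid points differ by one step in coordinate $u$, the difference between their values of $\tau_v$ is the increment of a candidate for $u$ across a cell. By (3), its absolute value is at most the increment of $\phi_u$ across that cell. Within a box, the slope of $\tau_v$ in coordinate $u$ is a convex combination of the slopes along such steps. Changing one coordinate at a time gives
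$$|\tau_v(x)-\tau_v(x')|\le\sum_{u\in U_v}|\phi_u(x_u)-\phi_u(x'_u)|.\tag{6}$$

Let $J_v(x)$ be the set of points of $[0,1]$ within $(L+1)\delta$ of $g_v^G(x)$. Let $\tilde g_v(x)$ be the point of $J_v(x)$ nearest to $h_v(x)$. Let $\tilde C$ be $C_G$ with these gates at the wires of $R$. By Lemma 1,
$$|\tilde C(e')-C_G(e')|\le(L+1)\Lambda\delta.\tag{7}$$

Each corner $\alpha$ of a box containing $x$ satisfies $|g_v^G(\alpha)-g_v^G(x)|\le L\delta$. By (5), $\tau_v(\alpha)$ is within $10m\kappa$ of the interval $\phi_v(J_v(x))$, and hence so is the convex combination $\tau_v(x)$. The point of that interval nearest to $\hat\tau_v(x)$ is $\phi_v(\tilde g_v(x))$. Therefore
$$|\hat\tau_v(x)-\phi_v(\tilde g_v(x))|\le10m\kappa+2\kappa.\tag{8}$$

Now evaluate $H$ on $e$ and $\tilde C$ on $e'$. Let $E_v$ be the distance between the images under $\phi_v$ of the two values of $v$. If $v$ is free, then (6), (8) and $|\hat\tau_v-\tau_v|\le2\kappa$ give
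$$E_v\le16m\kappa+\sum_{u\in U_v}E_u.$$
If $v$ is fixed, the same bound holds by assumption. Thus
$$E_o\le16m\kappa(1+k+\dots+k^d)\le32m\kappa k^d.$$

At the output wire the only candidate is $Q$. By (3) and (4), the increment of $\phi_o$ across each cell exceeds that of $Q$ by between $0$ and $10\kappa$. So $|\phi_o(y)-y|\le2\rho+10m\kappa$ on the grid, and by linearity on all of $[0,1]$. Hence
$$|H(e)-\tilde C(e')|\le E_o+4\rho+20m\kappa\le4\rho+52m\kappa k^d.$$
The lemma follows from (7) and (2). □

**Find-Edge.** Call a cell $c$ of $v$ **live** if $\omega_c\ge2\kappa$, and **dead** otherwise. For a live cell $c=[a,b]$, let $\pi_c$ be the test in the comparator for $\psi_v$ at $\psi_v(a)+\kappa$. By (1), its response changes by at least $2\kappa=6\eta$ between $a$ and $b$.

A wire that changes the outcome of $\pi_c$ could be an input of $v$, or it could be an undiscovered input of a later wire on the path. To avoid confusing these cases, we measure the response again for every background that we try.

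Call $\beta\in\Gamma^W$ **sparse** if it has at most $k$ nonzero entries. For each $v\in R$, each live cell $c=[a,b]$ of $v$ and each sparse $\beta$, write the nonzero entries of $\beta$ into the background of $\pi_c$. Take three readings: $r_a$ with $v$ fixed to $a$, $r_b$ with $v$ fixed to $b$, and $r$ with $v$ free.

- Record "$g_v(\beta)<b$" if $r-r_b$ and $r_a-r_b$ have the same sign and both exceed $2\eta$ in absolute value.
- Record "$g_v(\beta)>a$" if $r-r_a$ and $r_b-r_a$ have the same sign and both exceed $2\eta$ in absolute value.

The procedure looks for records "$g_v(\beta)<b$" and "$g_v(\beta')>a'$" such that $b\le a'$, the vectors $\beta$ and $\beta'$ differ only at one wire $u$, and $(u,v)\notin G$. If it finds them, it returns $(u,v)$.

**Lemma 10.** *Any edge returned by Find-Edge is an edge of $C^*$. Suppose none is returned. Let $v\in R$, and let $\beta,\beta'\in\Gamma^W$ be zero outside $\mathrm{In}(v)$ and differ only at a wire $u\notin U_v$. Then the interval between $g_v(\beta)$ and $g_v(\beta')$ contains at most one live cell of $v$.*

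*Proof.* The background of $\pi_c$ is zero on $\mathrm{In}(v)$, so the modified background agrees with $\beta$ there. By Lemma 5, the three queries give readings of $f(a)$, $f(b)$ and $f(g_v(\beta))$ for a single monotone function $f$.

If the first record is made, then $f(a)$ and $f(g_v(\beta))$ lie strictly on the same side of $f(b)$. This forces $g_v(\beta)<b$. The second record is correct by symmetry. So when $(u,v)$ is returned, $g_v(\beta)\ne g_v(\beta')$, and $u$ is an input of $v$.

For the second statement, suppose without loss of generality that there are live cells $[a,b]$ and $[a',b']$ with
$$g_v(\beta)\le a<b\le a'<b'\le g_v(\beta').$$
Both vectors are sparse, and by Lemma 5 writing them into the backgrounds leaves the responses unchanged. Each of the two responses is monotone and changes by at least $6\eta$ across its cell. Thus "$g_v(\beta)<b$" and "$g_v(\beta')>a'$" are both recorded, and an edge is returned. □

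**Algorithm 1** Gauge Algorithm

```
Let G be empty.
repeat
    Run Build-Gauges for G.
    Run Find-Edge. If it returns an edge, add that edge to G.
until Find-Edge returns no edge
Run Build-Circuit and output H.
```

**Lemma 11.** *When the loop ends, $|C_G(e)-C^*(e)|\le8kn\Delta$ for every experiment $e$.*

*Proof.* For a wire $v$, define the pseudometric
$$D_v(y,y')=\sup_e\big|C_G(e|_{v=y})-C_G(e|_{v=y'})\big|.$$
We first show that for all $x\in[0,1]^W$,
$$D_v\big(g_v(x),g_v^G(x)\big)\le8k\Delta.\tag{9}$$
If $v\notin R$ then $D_v=0$, so let $v\in R$.

Lemma 1 gives $D_v(y,y')\le\Lambda|y-y'|$, which is at most $\Delta/3$ when $|y-y'|\le L\delta$. If $[y,y']$ is a union of dead cells, then $\phi_v(y')-\phi_v(y)\le12m\kappa$. In that case Lemma 9 puts both $C_G(e|_{v=y})$ and $C_G(e|_{v=y'})$ within $\Delta$ of $H(e|_{v=y})$, so $D_v(y,y')\le2\Delta$.

For $\beta$ and $\beta'$ as in Lemma 10, the interval between $g_v(\beta)$ and $g_v(\beta')$ splits into at most two partial cells, one live cell and two runs of dead cells. Hence $D_v(g_v(\beta),g_v(\beta'))\le5\Delta$.

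To pass from $g_v(x)$ to $g_v^G(x)$, round the inputs of $v$ to the grid, set those outside $U_v$ to zero one at a time, and undo the rounding on $U_v$. The total distance is at most $\Delta/3+5k\Delta+\Delta/3$, which proves (9).

Now order the wires topologically in $C^*$, with inputs first. Starting from $C_G$, replace $g_v^G$ by $g_v$ for one wire at a time in this order. The step for $v$ has no effect if $e$ fixes $v$. Otherwise, the earlier wires take the same values before and after the step. Let $e'$ extend $e$ by fixing them to these values, and let $x$ give the values of the inputs of $v$.

All later wires still have their gates from $C_G$. So the step changes the output from $C_G(e'|_{v=g_v^G(x)})$ to $C_G(e'|_{v=g_v(x)})$. By (9), each of the $n$ steps changes it by at most $8k\Delta$. □

By Lemma 11, and Lemma 9 with $e'=e$, the final hypothesis has error at most $(8kn+1)\Delta\le\epsilon$.

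**Running time.** Every iteration but the last adds a true edge, so there are at most $kn+1$ iterations. Build-Gauges and Build-Circuit make $O(kn(m+1)^{k+1})$ estimates per call. Find-Edge makes $(nm)^{O(k)}$ queries and comparisons. The range of a gauge is at most $m$ times the largest range of its candidates, and hence at most $m^{d+1}$. Each estimate therefore takes $O(d\log m+\log(1/\eta))$ queries, and all stored numbers have polynomial length. The total time is $(nm)^{O(k)}$, and Theorem 7 is proved.

**Corollary 12.** *For fixed $k$, the class $\mathcal A(n,k,d,1)$ is learnable at every depth in time polynomial in $n$ and $1/\epsilon$, from an oracle with resolution $\rho=\Theta(\epsilon/n)$ and noise*
$$\eta=\Theta\Big(\frac{\epsilon^2}{n^2d}\Big)\,k^{-d}.$$

In particular, suppose $d/\log n\to\infty$ and $d\le n^{1-\gamma}$. Noise $k^{-(1+\gamma)d}$ then permits polynomial-time learning for every constant $\epsilon$ and large $n$. Noise $k^{-(1-\gamma)d}$ prevents it for some constant $\epsilon$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

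**Remark.** For $L>1$, polynomial dependence on $L^d$ is necessary even with exact answers. Take two wires $x$ and $y$ with no inputs. Compute $v=g(x)$ and then $(v-y+1)/2$, and apply the gate $z\mapsto\mathrm{med}(0,\frac12+L(z-\frac12),1)$ a total of $d-2$ times. Let $g(x)$ be $x/2$, possibly with a triangular bump of slopes $\pm\frac12$ added on an interval of length $L^{2-d}$. The bump changes the output of some experiment by $1/8$, but each query evaluates $g$ at only one point. For $\epsilon<1/16$, a deterministic learner thus needs at least $\lfloor L^{d-2}\rfloor$ queries.

## 4 Learning with Unbounded Computation

The answers in Theorem 4 do contain enough information for learning. To see this, we add a tolerance to the method of [4] for eliminating candidate gates with counterexamples. No monotonicity or restriction on the graph is needed.

**Theorem 13.** *Let $\nu=\epsilon/(11n)$ and suppose $\rho+\eta\le\nu$. A learner with unbounded computation time can learn any circuit with fan-in at most $k$, depth at most $d$ and $L$-Lipschitz gates to within $\epsilon$, using $(n\Lambda/\epsilon)^{O(k)}$ queries.*

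*Proof.* Use the grid with $m=\lceil\Lambda/\nu\rceil$. An **entry** $(v,U,\alpha,y)$ proposes the value $y\in\Gamma$ for wire $v$ when a set $U$ of at most $k$ other wires has the values $\alpha\in\Gamma^U$. A **survivor** is an acyclic circuit over $\Gamma$ whose gate tables consist of entries that have not been deleted.

To check a survivor $H$ on a grid experiment $e$, fix the free wires to their values in $H$, one at a time and in a topological order of $H$. Query each experiment in this sequence. If a step changes the reading by more than $3\nu$, delete the entry used at that step. The last experiment fixes $o$ to $H(e)$. So if nothing is deleted, then $|H(e)-C^*(e)|\le5n\nu$.

Let $C'$ be obtained by rounding the gate values of $C^*$ to the grid. By Lemma 1, a step that uses an entry of $C'$ changes the true output by at most $\Lambda\delta\le\nu$. Hence $C'$ always survives.

While two survivors differ by more than $10n\nu$ on some grid experiment, check both on it. This takes $O(n)$ queries and deletes at least one of the $(nm)^{O(k)}$ entries. When no such pair remains, output any survivor, with its gates extended to $[0,1]$ by rounding their inputs. Comparing it with $C'$ and applying Lemma 1 bounds its error by $10n\nu+\nu\le\epsilon$. □

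## 5 Discussion

For transitively reduced circuits with nonexpansive, separately monotone gates, depth does not prevent efficient learning, and it does not require a finer meter. It does determine how much noise an efficient learner can tolerate, and the threshold is $k^{-d}$ up to lower-order terms in the exponent.

Two cases covered by [3] at logarithmic depth remain open at greater depth. With nonmonotone gates, a comparison at the output need not divide the values of a wire into two intervals, as the construction of gauges requires. With shortcuts, a gauge would have to vary with the values of the shortcut wires. We do not know whether either class is learnable in polynomial time at arbitrary depth, even with nonexpansive gates and exact answers.

## References

[1] A. V. Aho, M. R. Garey, and J. D. Ullman. The transitive reduction of a directed graph. *SIAM J. Comput.*, 1:131–137, 1972.

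[2] D. Angluin, J. Aspnes, J. Chen, D. Eisenstat, and L. Reyzin. Learning acyclic probabilistic circuits using test paths. *J. Mach. Learn. Res.*, 10:1881–1911, 2009.

[3] D. Angluin, J. Aspnes, J. Chen, and L. Reyzin. Learning large-alphabet and analog circuits with value injection queries. *Machine Learning*, 72(1–2):113–138, 2008.

[4] D. Angluin, J. Aspnes, J. Chen, and Y. Wu. Learning a circuit by injecting values. In *Proceedings of the 38th Annual ACM Symposium on Theory of Computing*, pages 584–593, 2006.

[5] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3):501–555, 1998.

[6] P. Berman and G. Schnitger. On the complexity of approximating the independent set problem. *Inf. Comput.*, 96(1):77–94, 1992.

[7] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3):763–803, 1998.

[8] M. J. Song, I. Zadik, and J. Bruna. On the cryptographic hardness of learning single periodic neurons. In *Advances in Neural Information Processing Systems 34*, 2021.

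[9] J. H. Wilkinson. *Rounding Errors in Algebraic Processes*. Prentice-Hall, 1963.

[10] D. Zuckerman. On unapproximable versions of NP-complete problems. *SIAM J. Comput.*, 25(6):1293–1304, 1996.
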